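\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\lsn}{\succeq_{\operatorname{l.n.}}}
\newcommand{\mcp}{\succeq_{\operatorname{m.c.}}}
\newcommand{\dgr}{\succeq_{\operatorname{deg}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An elementary proof of BEC and BSC extremality for BISO channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contraction coefficient describes the noise of a channel by one number, while a partial order compares channels on all inputs at once. For binary input symmetric output (BISO) channels the two are tightly linked: at a fixed KL contraction coefficient, the binary erasure channel (BEC) and the binary symmetric channel (BSC) are the extremes of the less noisy order. This is the main theorem of Hirche and Shaya, and an equivalent statement is due to Roozbehani and Polyanskiy. We prove it directly from the definitions, using only the power series of the logarithm and the convexity of powers. A single identity gives both extremes and the value of the contraction coefficient. We also include the companion theorem for degradability, and determine for which asymmetric binary input channels with finite output the less noisy statement remains true.
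\end{abstract}

\section{Introduction}

A channel cannot increase the Kullback--Leibler (KL) divergence between two inputs. One way to sharpen this fact is to ask what fraction of the divergence can survive, which defines the contraction coefficient $\eta_{KL}$. Another is to compare the channel with simpler ones in the degradability~\cite{bergmans}, less noisy or more capable order~\cite{km}. Geng et al.~\cite{geng} placed every BISO channel between the BEC and the BSC of equal capacity in the more capable order. Hirche and Shaya~\cite[Theorem III.1]{hs} showed that every BISO channel $W$ with $\eta_{KL}(W)=\eta$ satisfies
\begin{align}\label{eq:main}
BEC(1-\eta)\lsn W\lsn BSC\Big(\frac{1-\sqrt\eta}{2}\Big).
\end{align}
They also gave an analogue for degradability and the Dobrushin coefficient~\cite[Theorem III.4]{hs}.

With $\eta$ defined as the $\chi^2$-capacity, \eqref{eq:main} was obtained earlier by Roozbehani and Polyanskiy~\cite[Lemma 2]{rp}. The shortest previous proof that we know is due to Gu~\cite[Lemma 6 and Corollary 7]{gu}. It invokes the theorem of Makur and Polyanskiy~\cite{mp} that the $\chi^2$-divergence characterizes the less noisy order, writes the channel as a mixture of BSCs, and checks the convexity of a rational function. To reach~\eqref{eq:main} one then needs a second result, that the $\chi^2$-capacity of a BISO channel equals $\eta_{KL}$, see~\cite[Appendix A]{pw20} or~\cite[Lemma II.2]{hs}. The proof in~\cite{hs} also rests on~\cite{mp}. In addition it uses the equality of the KL and $\chi^2$ contraction coefficients~\cite{crs}, the description of $\eta_{KL}$ by erasure channels~\cite{pw17}, and an optimization over inputs.

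The proof given here needs none of these results and does not involve the $\chi^2$-divergence. We write the KL divergence between two output distributions as $\sum_{k\geq1} m_kd_k$, where the weights $d_k\geq0$ depend only on the inputs and the $m_k$ are moments of the channel. The first moment is $\eta$, and~\eqref{eq:main} follows term by term from
\begin{align*}
\eta\geq m_k\geq\eta^k .
\end{align*}

These moments are a familiar tool in information combining, see Jiang et al.~\cite{jaks} and Boczkowski~\cite{bocz}. The bounds on $m_k$ are known there, and so is our expansion when the second input is uniform~\cite[Eq.~(6)]{bocz}. The link between the less noisy order and convexity in the input goes back to van Dijk~\cite{vd}. Our contribution is the observation that the weights remain non-negative for a non-uniform second input, and that this alone proves the whole theorem.

The complete proof of~\eqref{eq:main} consists of Lemmas~\ref{lem:series} and~\ref{lem:eta} and Theorem~\ref{th:ln}. Sections~\ref{sec:ext} and~\ref{sec:app} are supplements.

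\section{Preliminaries}

A BISO channel $W$ has inputs $\{0,1\}$, outputs $\{0,\pm1,\dots,\pm l\}$ and transition probabilities $W(y|0)=W(-y|1)=p_y$. We discard outputs that never occur, and take logarithms to base $e$.

Let $Y$ and $Y'$ be the outputs of channels $W$ and $V$ on input $X$. We write $W\lsn V$ (\emph{less noisy}) if $I(U:Y)\geq I(U:Y')$ for all Markov chains $U-X-(Y,Y')$, and $W\mcp V$ (\emph{more capable}) if this holds for $U=X$ and every input distribution. We write $W\dgr V$ (\emph{degradable}) if $V=K\circ W$ for some channel $K$.

For $a\in[-1,1]$, let $P_a=(\frac{1+a}2,\frac{1-a}2)$ be the input distribution with bias $a$, and let $W_a=W\circ P_a$. The KL contraction coefficient and the Dobrushin coefficient are
\begin{align}
\eta_{KL}(W)&=\sup_{a\neq b,\ |b|<1}\frac{D(W_a\|W_b)}{D(P_a\|P_b)},\\
\eta_{TV}(W)&=\sup_{a\neq b}\frac{TV(W_a,W_b)}{TV(P_a,P_b)}.
\end{align}
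The constraints only say that the denominators are positive and finite.

Put $\mu_y=\frac{p_y+p_{-y}}2$ and $t_y=\frac{p_y-p_{-y}}{p_y+p_{-y}}$, so that
\begin{align}\label{eq:out}
W_a(y)=\mu_y(1+at_y).
\end{align}
Let $T$ be the random variable $t_y$ with $y$ drawn from $\mu$. Then $|T|\leq1$, and the odd moments of $T$ vanish because $\mu_{-y}=\mu_y$ and $t_{-y}=-t_y$. We call
\begin{align}
m_k=m_k(W)=\E[T^{2k}],\qquad k\geq1,
\end{align}
the \emph{moments} of $W$. From $T^2\leq1$ and Jensen's inequality,
\begin{align}\label{eq:bounds}
m_1\geq m_k\geq m_1^k .
\end{align}
For the BEC, $T^2$ is $0$ on an erasure and $1$ otherwise. For $BSC(p)$ it is the constant $(1-2p)^2$. So these channels attain the two bounds:
\begin{align}\label{eq:examples}
\begin{split}
m_k(BEC(\varepsilon))&=1-\varepsilon,\\
m_k(BSC(p))&=(1-2p)^{2k}.
\end{split}
\end{align}

The following identity is the key step.

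\begin{lemma}\label{lem:series}
For any BISO channel $W$, $|a|\leq1$ and $|b|<1$,
\begin{align}\label{eq:series}
D(W_a\|W_b)=\sum_{k\geq1}m_k(W)\,d_k(a,b),
\end{align}
where
\begin{align*}
d_k(a,b)=\frac{a^{2k}-b^{2k}-2k\,b^{2k-1}(a-b)}{2k(2k-1)}\geq0 .
\end{align*}
\end{lemma}
\begin{proof}
Expand $\log(1+bT)$ in powers of $T$ and drop the odd moments:
\begin{align*}
\E[(1+aT)\log(1+bT)]=\sum_{k\geq1}m_k\Big(\frac{ab^{2k-1}}{2k-1}-\frac{b^{2k}}{2k}\Big).
\end{align*}
The case $b=a$ reads
\begin{align*}
\E[(1+aT)\log(1+aT)]=\sum_{k\geq1}m_k\frac{a^{2k}}{2k(2k-1)},
\end{align*}
and it extends to $|a|=1$ by continuity, since this series converges uniformly on $[-1,1]$. By~\eqref{eq:out}, the second line minus the first is~\eqref{eq:series}. Finally, $d_k\geq0$ because the convex function $x^{2k}$ lies above its tangent at $b$.
\end{proof}

The contraction coefficient can be read off from the first term.

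\begin{lemma}\label{lem:eta}
For any BISO channel $W$,
\begin{align}
\eta_{KL}(W)=m_1=\sum_{y>0}\frac{(p_y-p_{-y})^2}{p_y+p_{-y}} .
\end{align}
\end{lemma}
\begin{proof}
All moments of the noiseless channel equal $1$. Hence, by~\eqref{eq:series} and~\eqref{eq:bounds},
\begin{align*}
\frac{D(W_a\|W_b)}{D(P_a\|P_b)}=\frac{\sum_km_k\,d_k(a,b)}{\sum_kd_k(a,b)}\leq m_1 .
\end{align*}
For $b=0$ the ratio is $\frac{m_1a^2/2+O(a^4)}{a^2/2+O(a^4)}$, which tends to $m_1$ as $a\to0$. The second equality is the definition of $m_1$.
\end{proof}

The Dobrushin coefficient is expressed through $T$ as well.

\begin{observation}\label{ob:tv}
For any BISO channel $W$, $\eta_{TV}(W)=\E|T|$.
\end{observation}
\begin{proof}
By~\eqref{eq:out}, $TV(W_a,W_b)=\frac12|a-b|\,\E|T|$, while $TV(P_a,P_b)=\frac12|a-b|$.
\end{proof}

Likewise, the Doeblin coefficient $\sum_y\min_xW(y|x)$ equals $1-\E|T|$ and the maximal leakage $\log\sum_y\max_xW(y|x)$ equals $\log(1+\E|T|)$. Fixing one of these three quantities therefore fixes the other two.

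\section{Main Results}

We begin with the less noisy order.

\begin{theorem}[{\cite[Theorem III.1]{hs}; see also~\cite{rp}}]\label{th:ln}
For any BISO channel $W$ with $\eta_{KL}(W)=\eta$,
\begin{align}
BEC(1-\eta)\lsn W\lsn BSC\Big(\frac{1\pm\sqrt\eta}{2}\Big).
\end{align}
The outer channels are exactly the BEC and the BSCs with KL contraction coefficient $\eta$.
\end{theorem}
\begin{proof}
The last claim follows from Lemma~\ref{lem:eta} and~\eqref{eq:examples}.

Fix $P_{UX}$. Let $b$ be the bias of $X$ and let $A$ be its conditional bias given $U$. If $|b|=1$, then $X$ is constant and all the mutual informations vanish. Otherwise Lemma~\ref{lem:series} gives, for every BISO channel,
\begin{align}\label{eq:mi}
I(U:Y)=\E\,D(W_A\|W_b)=\sum_{k\geq1}m_k\,\E\,d_k(A,b).
\end{align}
The weights $\E\,d_k(A,b)$ are non-negative and do not depend on the channel. The three channels have $k$-th moments $\eta$, $m_k(W)$ and $\eta^k$, and $\eta\geq m_k(W)\geq\eta^k$ by~\eqref{eq:bounds}.
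\end{proof}

\begin{remark}
We used only that $T$ is symmetric and $|T|\leq1$. The proof therefore also covers symmetric channels with general output alphabets, as in~\cite{gu}. There $\mu=W_0$, and $1+aT$ is the density of $W_a$ with respect to $\mu$.
\end{remark}

For completeness we also prove the second theorem of~\cite{hs}. The degrading maps are the standard ones, cf.~\cite{hs,ru}, and we claim no novelty for them.

\begin{theorem}[{\cite[Theorem III.4]{hs}}]\label{th:deg}
For any BISO channel $W$ with $\eta_{TV}(W)=\tau$,
\begin{align}
BEC(1-\tau)\dgr W\dgr BSC\Big(\frac{1\pm\tau}{2}\Big).
\end{align}
The outer channels are exactly the BEC and the BSCs with Dobrushin coefficient $\tau$.
\end{theorem}
\begin{proof}
Observation~\ref{ob:tv} gives the last claim and $\tau=\E|T|$. With $s=(-1)^x$, we have
\begin{align*}
W(y|x)=\mu_y(1-|t_y|)+\mu_y(|t_y|+st_y).
\end{align*}
Both terms are non-negative. The first has total mass $1-\tau$ and does not depend on $x$, and the second has total mass $\tau$. To simulate $W$ from $BEC(1-\tau)$, draw $y$ from the normalized first term after an erasure, and from the normalized second term otherwise.

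Next, map the output $y$ of $W$ to $Z=\sign(t_y)$, using a fair random sign if $t_y=0$. Then $Z\in\{\pm1\}$ and
\begin{align*}
\E[Z\mid X=x]=\E[(1+sT)\sign(T)]=s\tau .
\end{align*}
So $Z$ and $-Z$ are the outputs of the two BSCs.
\end{proof}

\section{Extendability to general binary channels}\label{sec:ext}

Now let $W$ be any channel with binary input and finite output. Equation~\eqref{eq:out} still holds, with $\mu=W_0$ and $t_y=W(y|0)/\mu_y-1$. We still have $|T|\leq1$ and $\E T=0$, but the higher odd moments need not vanish. The BEC half of~\eqref{eq:main} is known to hold for all channels~\cite[Proposition 15]{pw17}, whereas the BSC half can fail~\cite[Example IV.3]{hs}. A single odd moment decides when it holds.

\begin{proposition}\label{prop:gen}
Let $W$ have binary input and finite output, and let $\eta=\eta_{KL}(W)$. Then
\begin{align}
W\lsn BSC\Big(\frac{1-\sqrt\eta}2\Big)\iff\E[T^3]=0 .
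\end{align}
\end{proposition}
\begin{proof}
Let $m=\E[T^2]$ and $J(s)=\E\frac{T^2}{1+sT}$ for $|s|<1$. For $|b|<1$, Taylor's formula in $a$, extended to $|a|=1$ by continuity, gives
\begin{align}\label{eq:taylor}
D(W_a\|W_b)=\int_b^a(a-s)J(s)\,ds .
\end{align}
For the noiseless channel $J(s)=1/(1-s^2)$. Comparing integrands, and letting $a\to b$, we recover the known formula $\eta=\sup_{|s|<1}g(s)$ of~\cite[Eq.~(II.15)]{hs}, where
\begin{align*}
g(s)=(1-s^2)J(s)=1-\E\frac{1-T^2}{1+sT}.
\end{align*}

Suppose $\E[T^3]=0$. From $\frac1{1+sT}\geq1-sT$ we get $g(s)\leq m=g(0)$, so $\eta=m$. Cauchy--Schwarz, applied as in the Cram\'er--Rao bound, gives
\begin{align*}
m^2&=\big(\E[T(T-sm)]\big)^2\\
&\leq J(s)\,\E[(1+sT)(T-sm)^2]=J(s)\,m(1-ms^2).
\end{align*}
Thus $J(s)\geq\eta/(1-\eta s^2)$, which is trivial if $m=0$. The right side is the function $J$ of the BSC. Averaging~\eqref{eq:taylor} over $a=A$, as in~\eqref{eq:mi}, proves the less noisy relation.

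Conversely, assume that relation and take $A=\pm a$ with equal probabilities. The two mutual informations are $ma^2/2+O(a^4)$ and $\eta a^2/2+O(a^4)$, so $g(0)=m\geq\eta$. Hence $g$ is maximal at $0$, and $0=g'(0)=-\E[T^3]$.
\end{proof}

\begin{example}
For the channel with rows $\frac1{15}(3,2,10)$ and $\frac1{15}(0,10,5)$, the variable $T$ takes the values $1,-\frac23,\frac13$ with probabilities $\frac1{10},\frac4{10},\frac5{10}$. This channel is not symmetric, but $\E[T^3]=0$. So~\eqref{eq:main} holds for it, with $\eta=\frac13$.
\end{example}

\section{Applications}\label{sec:app}

Equation~\eqref{eq:mi} also gives short proofs of other known comparisons between BISO channels.

\subsection{Comparability from moments}

By~\eqref{eq:mi}, any two BISO channels satisfy
\begin{align}
m_k(W)\geq m_k(V)\ \text{for all }k\ \implies\ W\lsn V .
\end{align}
This contains~\cite[Lemma 6]{gu}, whose hypothesis gives the corresponding inequality for every increasing convex function of $T^2$. It also contains~\cite[Lemma III.2]{hs}. Indeed, a BISO channel with at most three outputs and $\eta_{KL}=\eta>0$ has $m_k=\eta\,t_1^{2k-2}$. Any two such channels with the same $\eta$ are therefore ordered by $|t_1|$, and for $\eta=0$ all moments vanish.

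\subsection{The more capable order}

Let $c_k=\frac1{2k(2k-1)}$. Taking $U=X$ in~\eqref{eq:mi} gives
\begin{align}
I(X:Y)=\sum_{k\geq1}c_km_k(1-b^{2k}),
\end{align}
so the capacity is $\sum_kc_km_k$. Given a BISO channel $W$, choose a BEC and a BSC of the same capacity. Let $\delta_k$ be either $m_k(BEC)-m_k(W)$ or $m_k(W)-m_k(BSC)$. Since $\sum_kc_k\delta_k=0$, there is a first index $n$ with $\delta_n\geq0$. Now $m_k(W)$ is non-increasing in $k$ and $m_k(W)^{1/k}$ is non-decreasing, so~\eqref{eq:examples} shows in both cases that $\delta_k\geq0$ for all $k\geq n$. The difference of the two mutual informations equals
\begin{align}
\sum_{k\geq1}c_k\delta_k\,(b^{2n}-b^{2k}),
\end{align}
and every term is non-negative. This proves the theorem of Geng et al.~\cite{geng} that $BEC\mcp W\mcp BSC$ at equal capacity.

\begin{thebibliography}{99}

\bibitem{bergmans} P.~Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~2, pp.~197--207, 1973.

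\bibitem{km} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory} (Keszthely, 1975). North-Holland, 1977.

\bibitem{geng} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast channels with binary inputs and symmetric outputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~6980--6989, 2013.

\bibitem{hs} C.~Hirche and O.~Shaya, ``Partial orders and contraction for BISO channels,'' arXiv:2504.16726, 2025.

\bibitem{rp} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.

\bibitem{gu} Y.~Gu, ``Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet,'' arXiv:2606.21699, 2026.

\bibitem{mp} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, pp.~5704--5725, 2018.

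\bibitem{pw20} Y.~Polyanskiy and Y.~Wu, ``Application of the information-percolation method to reconstruction problems on graphs,'' \emph{Math. Stat. Learn.}, vol.~2, no.~1, pp.~1--24, 2020; arXiv:1806.04195.

\bibitem{crs} M.-D. Choi, M.~B. Ruskai, and E.~Seneta, ``Equivalence of certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.}, vol.~208, pp.~29--36, 1994.

\bibitem{pw17} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp.~211--249.

\bibitem{jaks} Y.~Jiang, A.~Ashikhmin, R.~Koetter, and A.~C. Singer, ``Extremal problems of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, pp.~51--71, 2008.

\bibitem{bocz} L.~Boczkowski, ``Extended extremes of information combining,'' arXiv:1201.6046, 2012.

\bibitem{vd} M.~van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~712--714, 1997.

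\bibitem{ru} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\end{thebibliography}

\end{document}
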